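\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}

\begin{document}
\title{\Large\textbf{A short proof of the logarithmic bound\\ for statistical two-round search}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that each of $n$ elements is excellent independently with probability $\lambda/n$, and that a noiseless test reveals whether a chosen subset contains an excellent element. For fixed $\lambda>0$ and $e^{-\lambda}<\alpha<1$, Nagananda and Kim proved that finding one excellent element in two rounds, with probability at least $1-\alpha$, takes $\Theta(\log n)$ tests in expectation. We give a short, self-contained proof. The upper bound tests a constant number of blocks and then reads off a binary label in the first positive block. The lower bound is a union bound over the possible outputs. Neither argument uses the distribution of the number of excellent elements, a random construction, or disjunct families. Under the same assumptions, a few more lines show that the optimum is $(1-\alpha)\log_2 n+\mathcal{O}(\sqrt{\log n})$, which determines the constant left open by Nagananda and Kim.
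\end{abstract}

\section{Introduction}\label{sec:intro}
Searching a finite set for a single excellent element is a variant of group testing in which the other excellent elements may be ignored; see \citet{Kumar1971}, \citet{Ahlswede2012} and \citet{Bshouty2023}. \citet{Katona2011} showed that two rounds of subset tests require order $\sqrt n$ tests in the worst case, and \citet{Gerbner2016} treated more rounds. \citet{Nagananda2026} introduced a statistical version, with a sparse Bernoulli prior and a permitted probability of failure, and proved that its optimal expected cost is $\Theta(\log n)$. Theirs is the only proof of this theorem known to us. For the upper bound, they truncate the number of excellent elements at a level $L$ chosen through a Poisson limit, construct an $L$-disjunct family at random, and recover the entire excellent set. For the lower bound, they truncate again, condition on the number of excellent elements, count subsets of each size, and apply Markov's inequality.

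In this paper, we prove the theorem without considering how many excellent elements the population has. The upper bound looks only at the \emph{first} excellent element and the elements just after it. The lower bound looks only at the elements that a short run can output. In each case the main step is that a fixed set of $m$ elements contains an excellent one with probability at most $m\lambda/n$.

The tools are standard. Testing disjoint blocks goes back to \citet{Dorfman1943}, and sequential search for one defective under a Bernoulli prior to \citet{Kumar1971}. The closest design we know is that of \citet[Theorem 4.7]{Gandikota2019}, who recover a given number of defectives by taking enough blocks to separate all of them and running binary tests in every block. Isolating a defective and decoding its label also underlies the schemes of \citet{Cai2013} and \citet{Lee2019}, and \citet[Theorem 3]{Truong2020} use it to find a single defective. \citet{Damaschke2012} attain the information bound asymptotically in two randomized stages when there are few defectives. Counting answer strings is the usual route to lower bounds, as in \citet{Baldassini2013}, \citet[Theorems 2 and 5]{Bshouty2023}, and \citet{Nagananda2026} themselves. Our contribution is the short analysis of these tools in the present model, together with the sharp constant that it yields.

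\subsection{Problem formulation}\label{subsec:formulation}
Fix $\lambda>0$, let $n>\lambda$ be an integer, and put $p=\lambda/n$. The random excellent set $E_n$ contains each element of $[n]=\{1,\dots,n\}$ independently with probability $p$. A test of $A\subseteq[n]$ is positive exactly when $A\cap E_n\neq\varnothing$.

A two-round procedure performs a fixed list of tests, followed by a second list that may depend on the first answers. From all the answers, it either outputs an element of $[n]$ or gives up. It \emph{succeeds} if it outputs an element of $E_n$, and it is \emph{admissible} if it succeeds with probability at least $\gamma=1-\alpha$. Let $T_n$ be the total number of tests, and let $M_n^{(2)}(\lambda,\alpha)$ be the infimum of $\Exp[T_n]$ over admissible two-round procedures. We write $\log$ for the natural logarithm.

Section~\ref{sec:search} contains the theorem, its proof, and the leading constant. Section~\ref{sec:numerical} evaluates the bounds on examples, and Section~\ref{sec:conclusion} lists some remaining questions.

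\section{Two-round search through the first excellent element}\label{sec:search}
We work in the regime of \citet[Theorem 2.1]{Nagananda2026}, namely $0<\gamma<1-e^{-\lambda}$, or equivalently $e^{-\lambda}<\alpha<1$.

\subsection{Main result}\label{subsec:main}
The following statement is their theorem with explicit bounds.

\begin{theorem}\label{thm:main}
Let $\lambda>0$, $e^{-\lambda}<\alpha<1$ and $\gamma=1-\alpha$. For every integer $n>\lambda$,
\begin{equation}\label{eq:main}
\gamma\log_2\frac{n}{\lambda}-3\;\le\;M_n^{(2)}(\lambda,\alpha)\;\le\;\log_2 n+1+\left\lceil\frac{\lambda}{\alpha-e^{-\lambda}}\right\rceil .
\end{equation}
In particular, for fixed $\lambda$ and $\alpha$ we have $\gamma\log n\le M_n^{(2)}(\lambda,\alpha)\le 2\log n$ for all sufficiently large $n$, so that $M_n^{(2)}(\lambda,\alpha)=\Theta(\log n)$.
\end{theorem}

The last sentence follows from \eqref{eq:main} because $1<1/\log 2<2$. The next two subsections prove \eqref{eq:main}.

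\subsection{A block construction attaining the upper bound}\label{subsec:upper}
Let $k=\lceil\lambda/(\alpha-e^{-\lambda})\rceil$. Cut $[n]$ into at most $k$ blocks, each consisting of at most $\lceil n/k\rceil$ consecutive elements.

In the first round, test every block. If none is positive, give up; otherwise let $B$ be the first positive block. In the second round, for each of the $\lfloor\log_2 n\rfloor+1$ binary positions, test the set of those $i\in B$ that have the digit $1$ in that position. Output the number whose binary digits are the answers, or give up if it is not in $[n]$. This takes at most $k+\log_2 n+1$ tests. If $B$ contains exactly one excellent element, the answers are its digits and the procedure succeeds.

Condition on $\min E_n=i$. Then $B$ is the block containing $i$, and no element before $i$ is excellent. The condition involves only the elements $1,\dots,i$, so each later element is still excellent with probability $p$. Fewer than $n/k$ of these later elements lie in $B$. Hence $B$ contains a second excellent element with conditional probability at most $(n/k)p=\lambda/k$, whatever the value of $i$. Therefore
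\begin{equation}\label{eq:failure}
\Prob(\text{failure})\;\le\;\Prob(E_n=\varnothing)+\frac{\lambda}{k}\;=\;(1-p)^n+\frac{\lambda}{k}\;\le\;e^{-\lambda}+\frac{\lambda}{k}\;\le\;\alpha .
\end{equation}
The procedure is admissible, which proves the upper bound.

\subsection{Every admissible procedure obeys the lower bound}\label{subsec:lower}
Fix an admissible procedure and an integer $t\ge1$. Let $C$ be the (nonrandom) set of elements that it can output after fewer than $t$ tests. The string of answers determines the output, and there are $2^t-1$ binary strings of length less than $t$, so $|C|<2^t$. If the procedure succeeds, then $T_n\ge t$ or $C$ contains an excellent element. Hence
\begin{equation}\label{eq:tail}
\gamma\;\le\;\Prob(T_n\ge t)+2^t p .
\end{equation}
Sum this over $1\le t\le s$, where $s=\lfloor\log_2(1/p)\rfloor$. Since $2^sp\le1$,
\[
\Exp[T_n]\;\ge\;\sum_{t=1}^{s}\Prob(T_n\ge t)\;\ge\;\gamma s-2^{s+1}p\;\ge\;\gamma s-2\;\ge\;\gamma\log_2\frac{n}{\lambda}-3 .
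\]
This proves the lower bound, and with it Theorem~\ref{thm:main}. \hfill$\square$

\subsection{The leading constant}\label{subsec:constant}
The first open problem of \citet[Section 4]{Nagananda2026} asks whether $M_n^{(2)}(\lambda,\alpha)/\log n$ converges, and to what limit. To answer it, we run the same procedure on just enough of the population to remain admissible. Discarding items to save tests is a device used for approximate recovery by \citet[Theorem 1]{Truong2020}. A factor $1-\alpha$ arises for a similar reason in variable-length compression with errors; see \citet{Kostina2015}.

\begin{theorem}\label{thm:constant}
Fix $\lambda>0$ and $e^{-\lambda}<\alpha<1$. As $n\to\infty$,
\[
M_n^{(2)}(\lambda,\alpha)=(1-\alpha)\log_2 n+\mathcal{O}\bigl(\sqrt{\log n}\bigr).
\]
\end{theorem}

The lower bound is contained in \eqref{eq:main}. For the upper bound, take $k=\lceil\sqrt{\log n}\,\rceil$, with $n$ large enough that $e^{-\lambda}+\lambda/k\le\alpha$. Let $N$ be the least positive integer with $(1-p)^N\le\alpha-\lambda/k$. Then $N\le n$, because $(1-p)^n\le e^{-\lambda}$.

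Run the procedure of Section~\ref{subsec:upper} with this $k$, after deleting from the blocks all elements larger than $N$. The argument for \eqref{eq:failure}, applied to $E_n\cap[N]$, bounds the failure probability by $(1-p)^N+\lambda/k\le\alpha$. By the minimality of $N$, the second round takes place with probability
\[
1-(1-p)^N\;\le\;1-(1-p)^{N-1}+p\;\le\;\gamma+\frac{\lambda}{k}+\frac{\lambda}{n}.
\]
Consequently,
\[
\Exp[T_n]\;\le\;k+\Bigl(\gamma+\frac{\lambda}{k}+\frac{\lambda}{n}\Bigr)(\log_2 n+1)\;=\;\gamma\log_2 n+\mathcal{O}\bigl(\sqrt{\log n}\bigr),
\]
which proves Theorem~\ref{thm:constant}. \hfill$\square$

\subsection{Discussion}\label{subsec:discussion}
The proofs have three further consequences, again for fixed $\lambda>0$ and $e^{-\lambda}<\alpha<1$.
\begin{enumerate}
\item[(a)] More rounds: Section~\ref{subsec:lower} makes no use of the number of rounds. Both theorems therefore hold when up to $r$ rounds are allowed, for any $r\ge2$, and also for fully sequential search. This settles the fourth open problem of \citet{Nagananda2026} to leading order.
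\item[(b)] Randomized procedures: The bound $\Prob(\text{success},\,T_n<t)\le2^tp$ holds for each value of a random seed independent of $E_n$, and hence on average. Thus \eqref{eq:tail} and both theorems remain true if randomization is allowed.
\item[(c)] One round: The digit tests of Section~\ref{subsec:upper} can be run on all blocks at once. Every label is nonzero, so a block is positive exactly when one of its digit tests is. Hence $k(\lfloor\log_2 n\rfloor+1)$ nonadaptive tests suffice, and the order is $\Theta(\log n)$ even with one round.
\end{enumerate}

\section{Numerical comparison}\label{sec:numerical}
Table~\ref{tab:comparison} evaluates Theorem~\ref{thm:main} at $n=10^6$ for the parameter pairs in Table~4 of \citet{Nagananda2026}. The block construction uses at most $k+20$ tests on every run. The last column is the expected cost that they report for their disjunct construction. Neither construction has been optimized.

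\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$\lambda$ & $1-\alpha$ & $k$ & lower bound in \eqref{eq:main} & block construction & disjunct construction\\
\hline
1 & 0.50 & 8 & 6.9 & 28 & 296.20\\
2 & 0.80 & 31 & 12.1 & 51 & 1022.17\\
3 & 0.90 & 60 & 13.5 & 80 & 2086.72\\
5 & 0.95 & 116 & 13.7 & 136 & 4252.16\\
\hline
\end{tabular}
\caption{Numbers of tests for $n=10^6$. Lower bounds are rounded down.}
\label{tab:comparison}
\end{table}

\section{Conclusion and future directions}\label{sec:conclusion}
For fixed $\lambda>0$ and $e^{-\lambda}<\alpha<1$, the logarithmic law follows from two union bounds: one over the elements that follow the first excellent element in its block, and one over the outputs of short runs. The same two bounds give the leading term $(1-\alpha)\log_2 n$. We leave two questions open.
\begin{enumerate}
\item[(i)] The second-order term: Our bounds place $M_n^{(2)}(\lambda,\alpha)-(1-\alpha)\log_2 n$ between a negative constant and $\mathcal{O}(\sqrt{\log n})$. What is its true order?
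\item[(ii)] The one-round constant: Nonadaptive search has the same order as two-round search. What is its leading constant?
\end{enumerate}

\end{document}
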